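# WHAT DYADIC FAIRNESS GUARANTEES: TIGHT BOUNDS ON THE DIVERSITY OF TOP-$k$ RECOMMENDATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyadic fairness requires link scores within and across sensitive groups to have the same distribution. Its purpose is to keep recommendations from segregating a network. We determine how much of this purpose it secures in the worst case, when scores are symmetric, fairness is measured over all vertex pairs, and each of $N$ users receives the $k$ best-scored others. For two equal groups of size at least $2k+3$, exact fairness guarantees $k^2/2+O(k)$ cross-group recommendations among all $Nk$, and no more, however large the network is. Equalizing the scores of all three types of pairs does not raise this number. For two equal groups of size $n$, every $k\le N-2$, and every Kolmogorov tolerance $\varepsilon\ge 2(k+1)/n^2$, we find the worst case up to an additive $3(k+1)$ and attain it with dot products in the plane. We also find the worst case up to $O(k)$ for two unequal groups of size at least $2k+3$, at every tolerance of two pairs or more. For $K$ equal groups of size at least $3(k+1)$, the exactly fair worst case is $(1/4+o(1))Kk^2$ as $K,k\to\infty$.

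## 1 INTRODUCTION

Link prediction decides whom the users of a social network are invited to meet. A predictor that favors similar users can deepen existing divisions. In response, Li et al. (2021) formulated *dyadic fairness*: the score of a pair should be independent of whether its two vertices share a sensitive attribute. Their algorithm, FairAdj, reweights edges to approach this goal. They motivate the criterion by the recommendations that individual users see, and they report more cross-group links among the globally top-scored pairs.

Later work has sharpened the bounds, changed the algorithms and strengthened the metric. We ask how far these improvements can go. Suppose the two score distributions are made equal, or nearly so. How many cross-group recommendations must then appear in the users' own top-$k$ lists?

For two equal groups one might expect half of the $Nk$ recommendations. The answer is about $k^2/2$ in total. More precisely, let each group have $n=N/2$ members, and let the score distributions be within Kolmogorov distance $\varepsilon\ge2(k+1)/n^2$. For $k\le N-2$, the least possible number of cross-group recommendations is

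$$\max\Big\{\tbinom{k+1}{2}-\varepsilon n^2,\ \ N(k-n+1),\ \ 0\Big\},\tag{1}$$

up to an additive $3(k+1)$. The middle term only says that a long list runs out of groupmates. The first term is the entire contribution of fairness. The lower bound holds for every symmetric score, and the matching example uses the dot-product decoder of FairAdj in dimension two.

We complete this picture in three ways.

- **Group sizes.** For two groups of size at least $2k+3$, the constant $1/2$ becomes $\rho^2/(1+\rho)$, where $\rho$ is the ratio of cross-group to same-group pairs. For many large equal groups it becomes asymptotically $K/4$.
- **Stronger fairness.** For two equal groups of size at least $2k+3$, the bound stays tight under exact parity among all three types of pairs. For any groups, one score that is fair in this sense up to rounding confines cross-group recommendations to $8k$ users per group, for all $k$ at once.
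- **A discontinuity.** For two equal groups, an *exactly* fair dot-product decoder gives a cross-group share of at least $1/2$. If the groups have size at least $2k+3$, a tolerance of two pairs already lets the share fall to $O(k/N)$.

These are worst-case statements. They describe what a fairness measurement certifies, and they make no prediction about a particular training run.

## 2 RELATED WORK

**Dyadic Fairness.** Parity between same-group and cross-group links is studied by Masrour et al. (2020), Laclau et al. (2021) and Li et al. (2021). We use the distributional definition of the last paper. Yang et al. (2022) pursue it by optimal transport, and Spinelli et al. (2022) treat each combination of attributes as its own subgroup. Kariotakis & Konar (2026) extend the representation-level analysis of Li et al. These works bound or reduce the fairness gap, whereas we study what follows once the gap is small.

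**Limits of Aggregate Metrics.** Three works are closest to ours.

- Mattos et al. (2026) show by example that the dyadic parity gap can hide imbalance between subgroups and between positions in the global ranking. They propose to balance every prefix of that ranking.
- Marey et al. (2026) observe that cross-group links can concentrate on vertices whose neighborhoods are already diverse. They propose fairness at fixed graph distances.
- Prost et al. (2022) exhibit a Simpson's paradox between per-user and aggregate fairness in item recommendation.

The qualitative observation that aggregate and per-user fairness can disagree belongs to this literature, and user-level criteria already appear in Rahman et al. (2019). To our knowledge, neither a lower bound on list diversity under dyadic fairness nor a matching example was known. Our examples also survive the prefix-balancing remedy (Section 6).

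**Two-Sample Comparison.** Maa et al. (1996) identify distributions by comparing within-sample and between-sample distances, and Betken et al. (2025) give quantitative versions under regularity assumptions. Nearest-neighbor tests instead count neighbors from the other sample (Schilling, 1986; Henze, 1988). Our question compares these two kinds of statistic for arbitrary finite symmetric scores. Proposition 4.1(i) uses the standard argument for characteristic kernels (Gretton et al., 2012). Several of our constructions merge rankings by quantile, as in the repair method of Feldman et al. (2015).

## 3 PRELIMINARIES

The set $\mathcal V$ of $N$ vertices is split into $K\ge2$ nonempty groups $S_i$ of sizes $n_i$, the smallest size being $n_{\min}$. A pair is *intra* if its ends lie in one group, and *inter* otherwise. As in Li et al. (2021), pairs are drawn uniformly from $\mathcal V\times\mathcal V$, so a *loop* $(u,u)$ is intra. The numbers of ordered intra and inter pairs, and their ratio, are

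$$I:=\sum_i n_i^2,\qquad J:=N^2-I,\qquad \rho:=J/I.$$

For two groups $\rho\le1$, and for $K$ equal groups $\rho=K-1$.

A *score* is a symmetric function $g:\mathcal V\times\mathcal V\to\mathbb R$. It is a *dot-product score* if $g(u,v)=z_u^\top z_v$ for some vectors $z_u$. This covers $z_u^\top\Sigma z_v$ with $\Sigma$ positive definite. Let $a(\tau)$ and $b(\tau)$ count the ordered intra and inter pairs of score at least $\tau$.

**Definition 3.1.** The *dyadic gap* of $g$ is

$$\Delta(g):=\max_\tau\big|a(\tau)/I-b(\tau)/J\big|.$$

The *subgroup gap* $\Delta_{\rm sub}(g)$ is the largest Kolmogorov distance between the distributions of $g$ on two blocks $S_i\times S_j$ and $S_{i'}\times S_{j'}$.

The condition $\Delta(g)=0$ is Definition 3.1 of Li et al. By convexity, $\Delta\le\Delta_{\rm sub}$. For scores in $[0,1]$, the difference $\Delta_{\rm DP}$ between the two mean scores is at most $\Delta$. We express a tolerance $\varepsilon$ as a number of unordered inter pairs by writing

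$$E:=\varepsilon J/2.$$

**Definition 3.2.** For $1\le k\le N-1$, each vertex $u$ is recommended the $k$ vertices $v\ne u$ with the largest $g(u,v)$. Ties are broken uniformly at random. We write $C_k(g)$ for the expected total number of recommendations that cross groups.

Random tie-breaking prevents an example from hiding its bias in the tie rule. Throughout, $x_+:=\max\{x,0\}$.

## 4 HOW MUCH DIVERSITY FAIRNESS FORCES

We begin with the lower bound. All proofs are in Appendix A. For two groups, put

$$\Phi:=\frac{\rho^2(2k+1)^2}{4(1+\rho)}.$$

**Theorem 4.1.** Let $g$ be any score with $\Delta(g)\le\varepsilon$.

(i) If $K=2$, then $C_k(g)\ge\Phi-\frac18-E$. For two groups of size $n$, this reads
$$C_k(g)\ge\tbinom{k+1}{2}-\varepsilon n^2.$$

(ii) If $\rho\ge2$ and $k\le n_{\min}$, then $C_k(g)\ge\rho k^2/4-\varepsilon I$.

**Remark 1.** Consider the $t$ users whose lists have the highest cutoff scores. Their intra recommendations must be matched by inter pairs that score above the lowest of these cutoffs. Few such pairs fit among the $t$ users. Every other such pair enters the list of somebody outside. The argument loses its force once $t$ is large, because the pairs among $t$ users grow quadratically while their lists grow linearly. This is why the bound does not grow with $N$.

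For dot products there are two cases in which much more is true.

**Proposition 4.1.** Let $g$ be a dot-product score on two equal groups.

(i) If $\Delta(g)=0$, then $C_k(g)\ge Nk/2$.

(ii) If the embedding is one-dimensional and $\Delta(g)\le\varepsilon$, then $C_k(g)\ge Nk(\frac12-\sqrt\varepsilon)-3k$.

**Remark 2.** Part (i) suggests that a small gap should give nearly balanced lists, and part (ii) confirms this on the line. The next section shows that it fails in the plane.

## 5 FAIR SCORES WITH SEGREGATED LISTS

Our main construction matches Theorem 4.1 for short and long lists alike.

**Theorem 5.1.** Consider two groups of size $n$. Let $1\le k\le N-2$ and $\varepsilon\ge2(k+1)/n^2$, and let $\Psi$ be the maximum in Eq. (1). Every score with $\Delta(g)\le\varepsilon$ has $C_k(g)\ge\Psi$. There are vectors in $\mathbb R^2$ with positive coordinates whose dot-product score satisfies

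$$\Delta(g)\le\varepsilon,\qquad C_k(g)\le\Psi+3(k+1).$$

If $k<n$, such vectors attain $C_k(g)=\binom{k+1}2$ with $\Delta(g)\le 2(k+1)/n^2$. They also attain $C_k(g)=0$ with $\Delta(g)\le\big(\binom{k+1}2+2(k+1)\big)/n^2$.

**Remark 3.** For fixed $\varepsilon<1/2$ and large $n$, complete segregation is therefore possible exactly up to list length $(1+o(1))\,n\sqrt{2\varepsilon}$. A gap of one percent allows every user to see only groupmates in a list that covers $14\%$ of their group.

The next theorem allows unequal groups and lowers the tolerance to two pairs. It also treats exact fairness.

**Theorem 5.2.** Let $K=2$ and $n_{\min}\ge2k+3$.

(i) For every $\varepsilon\ge4/J$, there is a dot-product score in dimension $N$ with $\Delta(g)\le\varepsilon$ and
$$C_k(g)\le(\Phi-E)_++8k+10.$$

(ii) If the groups are equal, there is a score with $\Delta_{\rm sub}(g)=0$ and $C_k(g)\le\Phi+8k+8=k^2/2+O(k)$.

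**Remark 4.** With Theorem 4.1, part (i) determines the worst case as $(\Phi-E)_++O(k)$, both for general and for dot-product scores. The guarantee weakens quadratically as the minority shrinks. For a $90$–$10$ split, its leading term is about $0.04k^2$. By Proposition 4.1, the score in part (ii) cannot be a dot product when $N$ is large compared with $k$.

For many groups the guarantee grows with $K$, and it still does not grow with $N$.

**Theorem 5.3.** For $K\ge3$ equal groups of size at least $3(k+1)$,

$$\frac{(K-1)k^2}{4}\ \le\ \min_{\Delta(g)=0}C_k(g)\ \le\ \Big(\frac K4+3\Big)k(k+1)+Kk.$$

The examples above are tuned to one list length. At the cost of a larger constant, a single score serves for every length.

**Theorem 5.4.** For any groups there is a score $g$ with values in $[0,1]$ and the following properties.

(i) $\Delta_{\rm sub}(g)\le2/n_{\min}^2$, and $\Delta_{\rm sub}(g)=0$ if the groups are equal.

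(ii) Number each group $S_i$ as $0,\dots,n_i-1$. For $1\le k\le j$, every inter pair at vertex $j$ has score below $1-(j/n_i)^2$. At least $k$ other vertices of $S_i$ have score at least $1-4(k/j)^{2/3}(j/n_i)^2$ with vertex $j$.

In particular, for every $k$, at most $8k$ vertices of each group can receive an inter recommendation.

**Remark 5.** This segregation has a wide margin. When $k=o(n_i)$, the list of the middle vertex of $S_i$ has scores $1-o(1)$, while its best candidate from another group scores below $3/4+o(1)$.

## 6 CONSEQUENCES FOR EVALUATION

**Size of the Effect.** Take $4{,}000$ users in two equal groups, and lists of length ten. By Theorem 5.1, a gap of at most $5.5\times10^{-6}$ is compatible with only $55$ inter recommendations out of $40{,}000$. A gap below $2\times10^{-5}$ is compatible with none.

**Perfect Metrics.** Take the score of Theorem 5.2(ii), and declare a pair a true link when its score exceeds a threshold that leaves both classes nonempty. Evaluated on $\mathcal V\times\mathcal V$, the AUC and average precision are $1$. The intra and inter distributions agree, also after conditioning on the label. Hence all five fairness gaps reported by Li et al. (2021) are zero.

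Moreover, every threshold set contains the three types of pairs in the same proportions as the true graph. This is the prefix balance sought by Mattos et al. (2026), up to the order within ties. The lists still contain only $k^2/2+O(k)$ inter recommendations.

**The Search Space of FairAdj.** Join two anchor vertices to all vertices, and add self-loops. Give the anchors features $(1,0)$ and $(0,1)$, and give every other vertex the zero feature. Each vertex then has a neighbor with each of the three features. One ReLU layer with identity weights and a right-stochastic reweighting of these edges can therefore output any positive planar vectors whose coordinates sum to less than one. After scaling, this includes the vectors of Theorem 5.1. We do not claim that gradient descent selects them.

**Ordinary Precision.** The optimal planar example has coordinates of very different sizes, but the phenomenon does not need them. For two groups of size $n>k$, let $m=k+1$, $\delta^2=1/(5n)$ and $\lambda_i=1-(i-m)_+/(2n)$. Embed the $i$-th members of the two groups as $\lambda_i(1,\delta)$ and $\lambda_i(1,-\delta)$. Every user ranks the first $m$ members of their own group above the whole other group, so $C_k=0$.

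The difference $a(\tau)-b(\tau)$ is twice the number of index pairs $(i,j)$ with
$$\lambda_i\lambda_j(1-\delta^2)<\tau\le\lambda_i\lambda_j(1+\delta^2).$$
For fixed $i$, at most one value of $\lambda_j$ qualifies, and symmetrically for fixed $j$. There are thus at most $m^2+2m+(n-m)$ such pairs, and $\Delta\le(m^2+m+n)/n^2$.

**Excluding Known Edges.** Suppose the candidates exclude loops and the edges of a training graph of maximum degree $d<n_{\min}-1$. Apply Theorem 5.4 with $k+d$ in place of $k$. At most $8(k+d)$ users per group can receive an inter recommendation. Each block loses at most a fraction $(d+1)/n_{\min}$ of its pairs. The subgroup gap on the candidates is therefore at most $2/n_{\min}^2+2(d+1)/n_{\min}$.

## 7 CONCLUSION

We determined the worst-case diversity of top-$k$ lists under dyadic fairness. For two large groups the guarantee is at most about $k^2/2$ cross-group recommendations in the whole network. For equal groups it is attained, at a vanishing tolerance, by planar dot products. Reducing a positive tolerance, down to two pairs, cannot certify more, so list diversity has to be measured or enforced on the lists themselves. The exact constant for a fixed $K\ge3$, and the case of long lists with unequal groups, remain open.

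## A PROOF

Let $p_u(v)$ be the probability that $v$ is recommended to $u$, with $p_u(u)=0$.

### A.1 Proof of Theorem 4.1

For each $u$ there are a cutoff $\tau_u$ and a number $\theta_u\in(0,1]$ such that, for $v\neq u$,

$$p_u(v)=w_u(g(u,v)),\qquad w_u(x):=\mathbf 1\{x>\tau_u\}+\theta_u\mathbf 1\{x=\tau_u\}.$$

Any two functions of this form are pointwise comparable. Order the vertices so that their functions increase. Fix $1\le t\le N$, let $A$ consist of the first $t$ vertices, and let $w$ be the function of the $t$-th. Then $w_u\le w$ for $u\in A$, and $w_u\ge w$ for $u\notin A$.

Let $X$ and $Y$ be the sums of $w(g(u,v))$ over unordered intra and inter pairs of distinct vertices, respectively. The function $w$ is a convex combination of two threshold indicators, and $\rho a-b\le2E$ at every threshold. Dropping the loops gives

$$\rho X\le Y+E.\tag{2}$$

Write $C_k(g)=C'+C''$, where $C'$ counts the inter recommendations received by members of $A$. Let $P$ be the number of unordered intra pairs of distinct vertices inside $A$.

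The members of $A$ receive $kt-C'$ intra recommendations. An intra pair of weight $w$ contributes at most $w$ to this number if it has one end in $A$. It contributes at most $2w\le w+1$ if it has both ends there. Hence

$$X\ge kt-C'-P\qquad\text{and}\qquad X\ge(kt-C')/2.\tag{3}$$

An inter pair with an end $u\notin A$ is recommended to $u$ with probability at least its weight. Hence

$$Y\le\tbinom t2-P+C''.\tag{4}$$

(i) Here $\rho\le1$, and $P\ge t^2/4-t/2$ by convexity. Combining (2), (4) and the first bound of (3),

$$C_k(g)+E\ \ge\ \rho C'+C''+E\ \ge\ \rho kt-\tbinom t2+(1-\rho)P\ \ge\ \rho\big(k+\tfrac12\big)t-\tfrac{1+\rho}4t^2.$$

The outer inequality also holds for $t=0$. The last expression has maximum $\Phi$, at $t=\rho(2k+1)/(1+\rho)\le k+\frac12$. A nearest integer lies in $[0,N]$ and loses at most $(1+\rho)/16\le1/8$.

(ii) Take $t=\lceil\rho k/2\rceil$. Since $I\ge Nn_{\min}$, we have $\rho k\le N$, so $t\le N$. The second bound of (3) gives

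$$\tfrac\rho2C_k(g)+E\ \ge\ \tfrac\rho2C'+C''+E\ \ge\ \tfrac12\,t(\rho k-t+1)\ \ge\ \rho^2k^2/8.$$

Divide by $\rho/2$ and use $2E/\rho=\varepsilon I$. ∎

### A.2 Proof of Proposition 4.1

Let $s_u=\pm1$ record the group of $u$. Here $I=J=2n^2$.

(i) Equality of the two distributions gives, for every integer $l\ge0$,

$$\Big\|\sum_us_uz_u^{\otimes l}\Big\|^2=\sum_{u,v}s_us_v(z_u^\top z_v)^l=0.$$

Thus $\sum_us_uf(z_u)=0$ for every polynomial $f$. By interpolation, each point is occupied equally often by the two groups. Every level set of $g(u,\cdot)$ is therefore balanced, and after deleting $u$ at least half of it lies in the other group. Since $p_u$ is constant on each such set, $u$ receives at least $k/2$ inter recommendations in expectation.

(ii) Split the vertices into three classes by the sign of $z_u$. Let $\sigma_+,\sigma_-,\sigma_0$ be the sums of $s_u$ over the classes. Counting pairs of positive score gives $\sigma_+^2+\sigma_-^2\le2\varepsilon n^2$. As $\sigma_0=-\sigma_+-\sigma_-$, we obtain

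$$|\sigma_+|+|\sigma_-|+|\sigma_0|\le4n\sqrt\varepsilon.$$

All members of one class rank $\mathcal V$ in the same way. Let $p$ be the vector of top-$k$ probabilities for that ranking, with no vertex excluded. For $u$ in the class, $p_u(v)\ge p(v)$ whenever $v\ne u$, so $\|p_u-p\|_1=2p(u)$. A class with sum $\sigma$ therefore contributes at most $k|\sigma|+2k$ to

$$\sum_{u,v}s_us_vp_u(v)=Nk-2C_k(g).$$

Summing over the classes gives $Nk-2C_k(g)\le2Nk\sqrt\varepsilon+6k$. ∎

### A.3 Proof of Theorem 5.1

The lower bound follows from Theorem 4.1(i) and the fact that a vertex has only $n-1$ groupmates.

For the construction, set $m=\min\{k+1,n\}$ and $r=k+1-m$. Then $r=(k-n+1)_+\le m-1$. Fix an integer $d\in[1,m-r]$, and put

$$c=m-d\ge r,\qquad c_j=\min\{j-1,c\}.$$

We call the two groups $x_1,\dots,x_n$ and $y_1,\dots,y_n$, and identify vertices with their vectors. Those of index at most $m$ form the *head*, and the rest form the *tail*.

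**The head.** For $i,j\le m$, let $\alpha_i=4^{2m+1-i}$ and $\beta_j=4^{m+1-j}$, and define

$$x_i=\big(2^{\alpha_i},\,1\big),\qquad y_j=\big(2^{-\alpha_{c_j+1}},\,2^{\beta_j}\big).$$

Each head score is a sum of two integer powers of $2$. If the larger exponent is $e$, the score lies in $(2^e,2^{e+1}]$. A larger $e$ thus means a strictly larger score. The exponents are as follows.

| Block | Pair | Larger exponent |
|---|---|---|
| $X_i$ | $x_ix_l$ with $l\ge i$ | in $(\alpha_i,2\alpha_i]$ |
| $X_i$ | $x_iy_j$ with $c_j\ge i$ | in $[\frac34\alpha_i,\alpha_i)$ |
| $Y_j$ | $y_jy_l$ with $l\ge j$ | in $(\beta_j,2\beta_j]$ |
| $Y_j$ | $x_iy_j$ with $i>c_j$ | $\beta_j$ |

The sequence $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m$ falls by a factor of four at each step. In order of decreasing score, the blocks are therefore $X_1,\dots,X_m,Y_1,\dots,Y_m$. Within each block the intra pairs come first.

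**The tail.** Let $\eta=2^{-\alpha_1}$, $v_0=(1,\eta)$ and $v_1=(\eta,1)$. For head vertices,

$$v_0^\top x_i>2\ge v_0^\top y_j,\qquad v_1^\top y_j>2\ge v_1^\top x_i.\tag{5}$$

For $i=m+1,\dots,n$ in turn, put $x_i=\delta_iv_0$ and $y_i=\delta_iv_1$. Choose $\delta_i>0$ so small that both of the following hold.

- Every new score is below all scores among vertices of smaller index.
- For all $v,v'\in\{v_0,v_1\}$ and all $z$ of smaller index, both $v^\top x_i$ and $v^\top y_i$ are less than $v'^\top z$.

After the head pairs, the score order then runs through $i=m+1,\dots,n$. For each $i$ it lists first the pairs between index $i$ and the head. It then lists the pairs between indices $i$ and $j$, for $j=m+1,\dots,i$ in turn.

**The gap.** We follow $a-b$ as the threshold falls.

- Block $X_i$ has $2(m-i)+1$ ordered intra pairs. It has $2(m-i)$ ordered inter pairs if $i\le c$, and none otherwise. So $a-b$ increases from block to block and reaches $c+d^2=m+2\binom d2$.
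- Block $Y_j$ changes $a-b$ by $2(m-j)+1-2(m-c_j)<0$. After $Y_m$ the value is zero, because the head has equally many intra and inter pairs.
- Within a head block, $a-b$ first rises by less than $2m$ and then falls.
- Each batch of tail pairs described above has at most $8m$ ordered pairs, exactly half of them intra.

Thus $|a-b|\le2\binom d2+4m$ at every threshold, that is,

$$n^2\Delta(g)\le\tbinom d2+2m.\tag{6}$$

**The lists.** If there is a tail, then $m=k+1$. By (5) and the choice of the $\delta_i$, tail vertices receive only intra recommendations.

Head vertices rank the head above the tail. The vertex $x_i$ ranks its $m-1$ head groupmates first, so it receives $r$ inter recommendations. The vertex $y_j$ ranks $c_j$ of the $x_i$ first, then its $m-1$ head groupmates, then the remaining $x_i$. It receives $\max\{c_j,r\}$ inter recommendations. Since $c\ge r$,

$$C_k(g)=2mr+\sum_{j\le m}(c_j-r)_+=2mr+\tbinom{m-r}2-\tbinom d2=\tbinom{k+1}2+r-\tbinom d2.\tag{7}$$

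Choose the largest $d\le m-r$ with $\binom d2+2m\le\varepsilon n^2$. The value $d=1$ qualifies by the assumption on $\varepsilon$, and (6) gives $\Delta(g)\le\varepsilon$.

If $d=m-r$, then $C_k(g)=2mr=Nr\le\Psi$. Otherwise $\binom d2+d+2m>\varepsilon n^2$, and (7) gives

$$C_k(g)<\tbinom{k+1}2-\varepsilon n^2+2m+d+r\le\Psi+3m.$$

For $k<n$, the last two assertions of the theorem are the cases $d=1$ and $d=k+1$ of (6) and (7). ∎

### A.4 Proof of Theorem 5.2

Name the two groups $x_1,x_2,\dots$ and $y_1,y_2,\dots$, and let $m=k+1$. Vertices of index at most $m$ are *hubs*. Those of index $m+1,\dots,2m+1$ are *reserves*. We give each unordered pair a *time*, and the score will be a strictly decreasing function of time. Fix an integer $D\ge0$.

**Intra pairs.** List these in rounds, alternating between corresponding $x$- and $y$-pairs whenever both exist.

- Round $0$ lists the loops of the reserves by increasing index, and then the loops of the hubs.
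- Round $i$, for $1\le i\le m$, lists $x_ix_l$ and $y_iy_l$ for $i<l\le m$.
- Round $i$, for $m<i\le n_{\max}:=\max\{n_0,n_1\}$, lists any unlisted loops of index $i$. It then lists the pairs joining each vertex of index $i$ to the first $k$ hubs of its group.

All other intra pairs follow. Give loops weight $\frac12$ and other pairs weight $1$. The time of an intra pair is the total weight listed up to and including it.

Let $T_i$ be the time at which round $i$ ends. By then, each vertex of index at most $i$ has been paired with $k$ groupmates. Summing the weights gives the following bounds. For $i<m$,

$$T_{i+1}\le T_i+2k\le4m+(2k+1)i-i^2.\tag{8}$$

For $m\le i<n_{\max}$, let $h$ be the number of non-hubs of index at most $i$. Then

$$T_{i+1}\le(2m+1)+km+(k+\tfrac12)(h+2)=4m+km+(k+\tfrac12)h.\tag{9}$$

**Inter pairs.** We will list these as $f_1,\dots,f_{J/2}$, and give $f_j$ the time $\tau_j=(j+D)/\rho$.

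Whatever their order, the gap is small. Fix $\tau\ge0$, and let $\mu=\min\{\rho\tau,J/2\}$. Up to time $\tau$, the intra weight multiplied by $\rho$ lies in $(\mu-1,\mu]$. The number of inter pairs lies in $(\mu-D-1,\mu]$. Therefore

$$\Delta(g)\le2(D+1)/J.\tag{10}$$

There are $(m+1)^2\ge4m$ inter pairs between reserves. Sort them by their larger index, and let $f_1,\dots,f_{4m}$ be the first $4m$.

For $j>4m$, let $i$ be the largest index with $T_i<\tau_j$. It exists because $T_0\le2m+1$. Call the vertices of index at most $i$ *closed*. If some unused inter pair has two closed ends, take it as $f_j$ and call it *free*. Otherwise take an unused inter pair joining a closed hub to a reserve, and call it *paid*.

This rule can always be followed. If $i=n_{\max}$, all vertices are closed. Otherwise $j\le\rho T_{i+1}-D$, and there are two cases.

*Case $i\ge m$.* There are $m^2+mh$ inter pairs with closed ends that contain a hub. None of them is among the first $4m$ pairs. By (9), $j-4m<m^2+mh$, so a free pair is available.

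*Case $i<m$.* By (8),

$$j-4m\le\rho\big((2k+1)i-i^2\big)-D\le2ki.\tag{11}$$

There are $2i(m+1)$ inter pairs joining a closed hub to a reserve, and none is among the first $4m$. At least one is unused.

**The lists.** Suppose there is a paid step, and let $j$ be the last. At that step $i<m$, and all $i^2$ inter pairs between closed hubs have already been used as free pairs. By (11), the number of paid pairs is at most

$$j-4m-i^2\le\rho(2k+1)i-(1+\rho)i^2-D\le\Phi-D.$$

An inter pair is never recommended to a closed end, since that vertex has $k$ strictly earlier groupmates. A free pair thus contributes nothing, a paid pair contributes at most one, and each initial pair contributes at most two. Hence

$$C_k(g)\le(\Phi-D)_++8m.\tag{12}$$

**Part (i).** Here $E\ge2$. Take $D=\lfloor E\rfloor-1\ge1$. Then (10) and (12) give the stated bounds.

It remains to obtain a dot product. We claim that each loop is strictly earlier than every other pair at its vertex. For intra pairs this holds by construction. For $j\le4m$, the ends of $f_j$ have index at most $m+j$, so their loops have time at most $j<\tau_j$. For $j>4m$, each end of $f_j$ is closed or is a reserve, so its loop is earlier.

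Set $g=B^{-\text{time}}$. For large $B$, this symmetric matrix has a positive diagonal and is strictly diagonally dominant. It is therefore positive definite, and so it is a Gram matrix in dimension $N$.

**Part (ii).** Here $\rho=1$. Take $D=0$, and move all loops to the very end of the intra list, still alternating between groups. Carry out the construction with the resulting $T_i$. These are smaller than before, so (8), (9) and (12) remain valid. Each $T_i$ is now even.

Round every time up to an even integer. A closed end still has $k$ strictly earlier groupmates, so (12) is preserved. Every resulting level contains exactly two ordered pairs from each of the four blocks $S_i\times S_j$. The only exception is the last level when the group size is odd, which contains one from each. Thus $\Delta_{\rm sub}(g)=0$. ∎

### A.5 Proof of Theorem 5.3

The lower bound is Theorem 4.1(ii).

For the upper bound, let $m=k+1$, $\rho=K-1$ and $s=\lceil(\frac14+\frac2\rho)m\rceil\le2m$. Order the vertices as follows. First come $s$ *exposed* vertices from every group. Next come $m$ hubs from the first group, $m$ hubs from the second, and so on. The remaining vertices come last.

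List the unordered intra pairs by taking the $K$ hub cliques in order. Then, for each remaining vertex in order, list its pairs with $k$ hubs of its group. All other intra pairs follow, with loops last. List the unordered inter pairs by the position of their later end.

Expand both lists into ordered pairs, keeping the two orientations consecutive. Give the $q$-th ordered intra pair time $\lceil q/2\rceil$, and the $q$-th ordered inter pair time $\lceil q/(2\rho)\rceil$. With $g=-\text{time}$, we have $b=\rho a$ at every threshold. So $\Delta(g)=0$.

For a non-exposed vertex, let $x$ be the position of its $k$-th pair in the unordered intra list. Let $y$ count the unordered inter pairs among earlier vertices. If $y\ge\rho x$, all its inter pairs have time greater than $x$, and it receives no inter recommendation.

For a hub preceded by $\gamma$ complete cliques, $x\le(\gamma+1)m^2/2$. Counting only the exposed vertices and those cliques,

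$$2y\ge K\rho s^2+2\gamma\rho sm+\gamma(\gamma-1)m^2\ge(\rho s+\gamma m)^2-\gamma m^2.$$

Now $\rho s\ge(\rho/4+2)m$, and $(\rho/4+\gamma+1)^2\ge\rho(\gamma+1)$. Consequently

$$2y\ge\big((\rho/4+\gamma+2)^2-\gamma\big)m^2\ge\rho(\gamma+1)m^2\ge2\rho x.$$

For the $l$-th remaining vertex, $x\le Km^2/2+lk$. The case $\gamma=K-1$ above supplies $\rho Km^2/2$ inter pairs. The last clique supplies at least $\rho m^2$ more, and each earlier remaining vertex supplies at least $\rho m$ more. Again $y\ge\rho x$.

Only exposed vertices can receive inter recommendations. Hence $C_k(g)\le Ksk$, and the stated bound follows from $2K/\rho\le3$. ∎

### A.6 Proof of Theorem 5.4

In $S_i\times S_i$, sort the pairs $j'<j$ by the key $j^2(j-j')$. Keep the two orientations consecutive, and put loops last. In $S_i\times S_l$ with $i\ne l$, sort the pairs $(j,j')$ by $\max\{j/n_i,j'/n_l\}$. Use the same order in the transposed block.

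In a block with $M$ ordered pairs, give the $q$-th pair the time $\min\{1,2\lceil q/2\rceil/M\}$. Set $g=1-\text{time}$. This score is symmetric.

For $0\le\tau<1$, the fraction of a block with time at most $\tau$ is

$$2\lfloor\tau M/2\rfloor/M\in(\tau-2/M,\ \tau].$$

It depends on the block only through $M$, which proves (i).

For (ii), consider vertex $j\ge k$ of $S_i$. Each of its pairs with $S_l$ is preceded by all pairs whose two normalized indices are below $j/n_i$. There are at least $(j/n_i)^2n_in_l$ of these. Its inter pairs therefore have time greater than $(j/n_i)^2$.

Its pairs with $j-1,\dots,j-k$ have keys at most $Q=j^2k$. A pair with index difference $e\ge1$ and key at most $Q$ has larger index between $e$ and $\sqrt{Q/e}$. The number of such unordered pairs is at most

$$\sum_{1\le e\le Q^{1/3}}\sqrt{Q/e}\le2Q^{2/3}.$$

These $k$ pairs therefore have time at most $4Q^{2/3}/n_i^2=4(k/j)^{2/3}(j/n_i)^2$. This proves (ii).

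For $j\ge8k$, the last quantity is at most $(j/n_i)^2$. Vertex $j$ then has $k$ groupmates strictly ahead of every vertex from another group. ∎
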